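# Hardness of Homotopy Methods for Regression with Nonconvex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RepLasso of Wauthier and Donnelly replaces a nonconvex least squares problem by a greedily reweighted Lasso path. We show that the replacement can be far harder to compute than the problem it replaces. If one pair of variables carries a nonconvex penalty, two Lasso fits give a global minimum. Yet it is PSPACE-complete to decide whether RepLasso selects from that pair at a given penalty level. Following local minima exactly does not help. With three pairs, evaluating the continuous path of local minima is PSPACE-complete. This holds even when the path is unique and globally optimal, and the design has entries in $\{-1,0,1\}$ and condition number at most $1+\varepsilon$. Three pairs is the exact threshold, unless PSPACE collapses to MOD-PH.

## 1 Introduction

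Given an $n\times p$ matrix $X$ and a response $y$, we consider the estimator

$$\operatorname*{argmin}_\beta\ \tfrac12\|y-X\beta\|_2^2\quad\text{s.t.}\quad\Omega(\beta)\le\tau,\tag{C}$$

and its penalized form, which minimizes

$$\Phi_\lambda(\beta)=\tfrac12\|y-X\beta\|_2^2+\lambda\,\Omega(\beta).\tag{P}$$

For the Lasso, $\Omega$ is the $\ell_1$ norm, and the homotopy method [7, 16] follows the solution as $\lambda$ decreases. The path can be exponentially long [15], but it can always be bypassed. Convex quadratic programming finds any one point on it in polynomial time [13].

Wauthier and Donnelly [20] introduced a nonconvex $\Omega$ that favors a few representatives from each group of variables. Its balls are unions of weighted $\ell_1$ balls. Their algorithm, RepLasso, follows a Lasso path and raises the weights of a variable's inactive group mates whenever that variable enters. They prove that it finds global minima under an assumption, A0, by which the minima stay on one weighted ball and have nested supports. They also prove that it selects as well as the Lasso, in a regime where the two paths coincide.

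In both regimes the output is easy to compute. One might hope to extend this in two ways. There might be a shortcut to RepLasso's output on all data, as there is for the Lasso. Failing that, a better update rule might follow the local minima of (P) efficiently. We rule out both, unless $\mathrm P=\mathrm{PSPACE}$. The table gives the complexity of evaluating each estimator at one given $\lambda$ when the only nonconvex groups are $k$ pairs.

| Pairs | A global minimum | RepLasso | Continuous path of local minima |
|---|---|---|---|
| $k=0$ | polynomial | polynomial | polynomial |
| $k=1,2$ | polynomial | **PSPACE-hard** | **in MOD-PH** |
| fixed $k\ge3$ | polynomial | **PSPACE-hard** | **PSPACE-complete** |

These lower bounds concern the estimators themselves, whichever algorithm computes them. Their source is memory: a homotopy estimator depends on the path behind it, and very little nonconvexity is needed to make that dependence carry a computation.

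Section 2 discusses earlier work, and Section 3 develops our tools. Section 4 treats RepLasso and Section 5 treats paths of local minima. Section 6 concludes. Proofs not given in the text are in the Supplementary Material.

## 2 Related Research

Exponentially long regularization paths were constructed by Gärtner et al. [10] and Mairal and Yu [15], while Li and Singer [14] gave smoothed polynomial bounds. Recently, Sharma [17] proved it NP-complete to decide whether some point of a Lasso path has zero validation error. These results concern an entire path whose individual points are easy. For nonconvex penalties, Zhang [22] and Wang et al. [19] developed path following methods, and Chen et al. [6] proved NP-hardness of approximating global minima and their paths. In our instances global minima are easy.

The closest results in spirit lie outside statistics. Goldberg et al. [11] showed that the equilibria found by homotopy methods are PSPACE-complete to compute. Adler et al. [1] and Fearnley and Savani [9] proved that predicting the simplex method can be PSPACE-complete, although linear programming is easy. We know of no earlier result of this kind for a regression path, or for a homotopy that switches among a constant number of strictly convex problems.

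We borrow several tools. The five-state description of PSPACE is due to Cai and Furst [4], building on Barrington [2]. Our upper bound uses its converse [3, 12]. The quadratic gate in (3) is a variant of a gadget of Fearnley et al. [8]. Bit extraction [5] and folding [18] by piecewise linear gates are standard, and generating permutations by sliding pebbles on a graph was studied by Wilson [21].

## 3 Nonconvex Problems with Few Pairs

Throughout, the data are rational and $X$ has full column rank. There are $k$ disjoint *pairs* of variables with parameter $\theta>0$. The remaining, *ordinary* variables form a group with parameter zero. The function of [20] is then

$$\Omega(\beta)=\|\beta\|_1+\theta\sum_{\text{pairs }\{i,j\}}\min(|\beta_i|,|\beta_j|).$$

For weights $s\ge\mathbf 1$, let $\beta_s(\lambda)$ be the unique Lasso solution with penalty $\lambda\sum_js_j|\beta_j|$. Call $x=X^\top(y-X\beta)/\lambda$ the vector of *correlations*. Then $\beta=\beta_s(\lambda)$ exactly when

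$$x_j=s_j\operatorname{sgn}\beta_j\ \text{ if }\beta_j\ne0,\qquad |x_j|\le s_j\ \text{ otherwise}.\tag{1}$$

Let $\mathcal S$ contain the $2^k$ weight vectors that equal $1$ on ordinary variables and $(1,1+\theta)$ or $(1+\theta,1)$ on each pair. As observed in [20], $\Omega(\beta)=\min_{s\in\mathcal S}\sum_js_j|\beta_j|$. Thus $2^k$ convex programs solve (C) or (P).

Say that $s\in\mathcal S$ *fits* $\beta$ if it attains this minimum. Near $\beta$, the function $\Phi_\lambda$ is the minimum of the convex objectives whose weights fit $\beta$, and these all agree at $\beta$. Hence

$$\beta\text{ is a local minimum of }\Phi_\lambda\iff\beta=\beta_s(\lambda)\text{ for every }s\text{ that fits }\beta.\tag{2}$$

Fix $\varepsilon>0$. We will build data with the following properties.

- **B1:** $X\in\{-1,0,1\}^{n\times p}$, and $y$ is integral with $\|y\|_\infty\le4n$.
- **B2:** $X^\top X$ has condition number at most $1+\varepsilon$.

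**Networks.** Time $t\in(0,4]$ will be proportional to $1/\lambda$. A *network* has three input wires

$$u_i=(q_it-1)_+,\qquad(q_0,q_1,q_2)=(4,1,\tfrac12).$$

Each gate $g$ has a linear form $\ell_g$ in earlier wires, and two wires $z_g^\pm=(\pm\ell_g)_+$.

A list $P_0,\dots,P_{2^d}$ of nonnegative integer vectors, with $d\ge1$, is *succinct* if it is given by a Boolean circuit computing $P_j$ from $j$. Its *trace* $f(t)$ equals $(t-1)_+P_0$ for $t\le2$. For $t\in[2,4]$, put $\xi=2^d(t/2-1)$. Then $f(t)=P_j$ when $|\xi-j|\le1/4$, and $f$ interpolates linearly in between. We pad lists by repeating entries.

**Proposition 1 (Exact Tracing).** *Fix $\eta\le1/24$ with $1/\eta$ a positive integer. From a succinct list one can compute, in polynomial time, an integer $D\ge1$ and a network whose output wires carry $\eta^Df(t)$. Each form has at most four terms, with coefficients in $\eta\cdot\{\pm\frac12,\pm1,\pm2\}$. Each wire is read by at most two gates. All gate wires lie in $[0,1]$ and vanish for $t\le1$.*

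Now regard the wires, including the inputs, as free variables $z\in\mathbb R^m$, and define

$$E_t(z)=\sum_{i=0}^2\big(\tfrac12u_i^2-tq_iu_i\big)+\sum_g\Big[\tfrac12\big(z_g^+-z_g^--\ell_g(z)\big)^2+z_g^+z_g^-\Big].\tag{3}$$

Write $E_t(z)=\frac12z^\top Qz-tq^\top z$, where $q$ is padded with zeros. The product $z_g^+z_g^-$ cancels a cross term of the square. Each row of $Q-I$ therefore has $O(1)$ nonzero entries, of size $O(\eta)$, and all are multiples of $\eta^2/4$. The terms we add later preserve this.

**Proposition 2 (Ternary Realization).** *Let $Q$ be a symmetric $m\times m$ matrix whose entries are multiples of $1/R$, with $R$ even. Suppose each row of $Q-I$ has $\ell_1$ norm at most $\delta\in(0,\frac12]$. Let $\mu\in\{0,1\}^m$, let $N$ be the least power of two with $N\ge m/\delta^2$, and put $M=RN$.*

*In time polynomial in $m,R,1/\delta$, one can build data satisfying B1 for which $X^\top X$ has condition number at most $(\frac{1+\delta}{1-\delta})^3$. With $\lambda=M/t$ and $\beta=(b,z)/t$, where $b\in\mathbb R^N$, these data satisfy*

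$$\frac{t^2}{M}\Phi_\lambda(\beta)=\tfrac12\big\|(2t-\mu^\top z/N)\mathbf 1-b\big\|_2^2+E_t(z)+\Omega(b,z)+\mathrm{const}(t).\tag{4}$$

We obtain B2 by choosing first $\delta$ and then $\eta$ as small constants.

The ordinary variables $b$ serve to cancel the penalty on $z$. Suppose that $\mu^\top z=0$, or that $t\ge1$ and $\mu^\top z\le N$. Take $b=(2t-1-\mu^\top z/N)_+\mathbf 1$. Then $b$ satisfies (1), and the correlations of $z$ are

$$x_z=\rho\mu-\nabla E_t(z),\qquad\rho=\min(1,2t).\tag{5}$$

We always set $\mu=0$ on inputs and $\mu=1$ on gate wires. At the values computed by the network, every gate square in (3) vanishes. The correlation of $u_i$ is then $\min(q_it,1)$, and that of $z_g^\pm$ is $\rho-z_g^\mp$. These satisfy (1) with unit weights. Thus *the Lasso path evaluates the network exactly*.

Our reductions start from the PSPACE-complete problem of evaluating a quantified Boolean formula, in the following form.

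**Proposition 3 (Five-State Programs [2, 4]).** *Fix a 5-cycle $\sigma\in S_5$. Every closed quantified Boolean formula $\varphi$ has a word $\pi_1,\dots,\pi_K\in S_5$ whose product is $\sigma$ if $\varphi$ is true and the identity otherwise. The binary number $K$ and the map $(\varphi,j)\mapsto\pi_j$ are computable in polynomial time.*

## 4 RepLasso: A Machine with Two Counters

RepLasso starts with $s=\mathbf 1$ and follows $\beta_s(\lambda)$ as $\lambda$ decreases. For pairs, the update in [20, Algorithm 1] is as follows. When one member is added to the active set while the other is inactive, the other's weight rises by $\theta$. Deletions change no weights.

The active set contains the support, its members satisfy $|x_j|=s_j$, and a variable has coefficient zero when it is added. Several ordinary variables may change status at the same $\lambda$. Since $\beta_s(\lambda)$ is unique, we treat such a tie as a single event.

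Suppose the only pair is $\{1,2\}$. Let $x^\circ(\lambda)\in\mathbb R^2$ be its correlations at the Lasso solution restricted to $\beta_1=\beta_2=0$. This curve does not depend on the pair's weights. The *box* is $[-s_1,s_1]\times[-s_2,s_2]$. A run is *regular* if $x^\circ$ meets the boundary of the current box only by crossing it transversally, away from corners. This excludes ties within the pair.

**Proposition 4 (Box Rule).** *RepLasso's output vanishes on the pair exactly when $x^\circ$ is in the box. In a regular run, weights change only when $x^\circ$ leaves the box. Leaving through $|x_1|=s_1$ adds $\theta$ to $s_2$, and leaving through $|x_2|=s_2$ adds $\theta$ to $s_1$.*

Section 3 lets us prescribe $x^\circ$. We use this to operate the two weights as counters.

**Theorem 1 (One Pair).** *With a single pair, it is PSPACE-complete on regular runs to decide whether RepLasso's output at a given $\lambda_0>0$ is nonzero on the pair. Hardness holds in each of two settings:*

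*(a) The data satisfy B1–2, and $\theta$ is part of the input.*

*(b) $\theta$ is any fixed positive rational, and the data satisfy B1–2 before the pair's two columns are multiplied by a common integer.*

*Proof.* The restricted Lasso path has at most $3^p$ pieces. They can be listed in order in polynomial space by searching over sign patterns. On each piece $x^\circ$ is affine in $1/\lambda$, so after leaving the box it stays outside for the rest of that piece. There are therefore at most $3^p$ updates, and Proposition 4 gives a simulation in polynomial space.

For hardness, write $s=(1+\theta A,1+\theta B)$ on the pair. Define levels $L_j=1+\theta(j-\frac12)$ for $j\ge1$, and some $L_0\in(-1,1)$ chosen below. Let $[j,l]$ denote the point $(L_j,L_l)$. It lies strictly inside the box if $j\le A$ and $l\le B$, and outside otherwise. Take the word of Proposition 3, acting on $\{0,\dots,4\}$. Put $W=24K+5$, which will always exceed both counters.

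*An equality test.* For $j\ge0$, move $x^\circ$ around the loop

$$[0,0]\to[0,W]\to[j+1,W]\to[j+1,0]\to[j+2,0]\to[0,0].$$

The first leg leaves through the top and increments $A$. The second stays outside. The third and fifth cannot cross outward. The fourth leaves through the right side exactly when the new value of $A$ is $j+1$. The loop therefore acts as

$$(A,B)\mapsto\big(A+1,\ B+\mathbb 1\{A=j\}\big).$$

*A table lookup.* Suppose $A=o+v$, where $o$ is known and $v\in\{0,\dots,4\}$ is not. Given $\psi:\{0,\dots,4\}\to\mathbb Z_{\ge0}$, form a list $v_0,\dots,v_{F-1}$ that contains each $v$ exactly $\psi(v)$ times. Run the tests $j=o+i+v_i$ for $i=0,\dots,F-1$. This adds $F$ to $A$ and $\psi(v)$ to $B$. Mirrored loops do the same with the counters exchanged.

*A permutation.* For $\pi\in S_5$, make three lookups, reading $A$, then $B$, then $A$. Use the tables $v$, $\ 4+\pi(v)-v$ and $4-\pi^{-1}(v)$, whose sums are $10$, $20$ and $10$. Their effect is

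$$(o+v,\,o)\mapsto(o+10+v,\,o+v)\mapsto(o+14+\pi(v),\,o+20+v)\mapsto(o+24+\pi(v),\,o+24).$$

Starting from $(0,0)$, apply this to $\pi_1,\dots,\pi_K$. The counters end at $(24K+v,24K)$, where $v=0$ exactly when $\varphi$ is false. Finish by moving to $[24K+1,0]$. This point is outside the box exactly when $v=0$. The run is regular. Each letter uses $200$ legs and a known offset, so the list of vertices is succinct.

*Realizing the curve.* Take a network from Proposition 1 with output wires $w_i$. Adjoin the pair $a_1,a_2$ to $z$, and add $\sum_i(\frac12a_i^2-a_i\ell_i)$ to (3), for linear forms $\ell_i$ in the wires. Apply Proposition 2. With $a=0$ imposed, the Lasso still evaluates the network. By (5),

$$x_i^\circ=\rho\mu_{a_i}+\ell_i.$$

For (a), encode $[j,l]$ by the list entry $(2j,2l,1)$. Set $\mu_{a_i}=1$, $\ \theta=2\eta^{D+1}$, $\ L_0=1-\theta/2$, and

$$\ell_i=\eta(w_i-w_3-\nu),\qquad\nu=u_0-7u_1+6u_2.$$

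Along the path, $0<\nu\le3$ for $t\in(\frac14,2)$, and $\nu=0$ otherwise. Also $\rho\le\frac12$ for $t\le\frac14$. Thus $x^\circ$ stays in $(-1,1)^2$ until it reaches $[0,0]$ at $t=2$. It then follows the required curve, since $1+\eta^{D+1}(2j-1)=L_j$.

For (b), let $c$ be the denominator of $\theta$, and choose $1/\eta$ divisible by $2c$. Set $L_0=0$, $\ \mu_{a_i}=0$ and $\ell_i=\eta w_i$. Encode $[j,l]$ by the integer vector $2c(L_j,L_l)$. Multiply the pair's columns by $\eta^{-D-1}/(2c)$. This leaves the restricted solution unchanged and scales $x^\circ$ to the required curve.

In both cases, the pair is nonzero at $\lambda_0=M/4$ exactly when $\varphi$ is false. ∎

Extra pairs can be added as columns orthogonal to $y$ and to all other columns.

## 5 Comparing Two and Three Pairs

Theorem 1 uses the fact that RepLasso's weights accumulate. We now show that no choice of update rule makes continuous tracking of local minima efficient.

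A *branch* is a continuous map $\lambda\mapsto\beta(\lambda)$ on $[\lambda_0,\infty)$ such that each $\beta(\lambda)$ is a local minimum of $\Phi_\lambda$. By (2), it vanishes for $\lambda\ge\|X^\top y\|_\infty$. Given the data, $\lambda_0>0$ and an index $j$, the *branch problem* asks whether some branch has $\beta_j(\lambda_0)\ne0$.

**Theorem 2 (Three Pairs).** *Fix any rational $\theta>0$. With three pairs, the branch problem is PSPACE-complete. It remains hard when B1–2 hold, there is exactly one branch, and every point of that branch is a global minimum.*

*Proof sketch.* A pair with one nonzero member stores a bit, so three pairs store a vertex of a cube. By continuity, the bit persists until the pair is emptied. We let the network empty one pair, conditionally on the other two, and refill a chosen member. This moves the stored vertex along an edge. Place pebbles on five vertices, one for each state of Proposition 3. The three unoccupied vertices leave enough room to realize every permutation by sliding. The objective is, near its minimizers, a sum of nonnegative terms that all vanish along the intended path. Uniqueness follows from (2).

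Let MOD-PH be the closure of P under polynomially bounded existential, universal and modular counting quantifiers.

**Theorem 3 (Two Pairs).** *With at most two pairs, the branch problem is in MOD-PH. Hence it is not PSPACE-hard unless $\mathrm{PSPACE}=\text{MOD-PH}$.*

*Proof sketch.* A branch moves among four weighted Lasso paths. On a sufficiently fine grid of penalties, it is a run of a nondeterministic automaton with four states. Every group in the transition monoid embeds in $S_4$, which is solvable.

**Consequences for Homotopy Guarantees.** Assumption A0 of [20] keeps the global minima on one weighted ball. Suppose it is weakened to the existence of a continuous path of global minima. Theorem 2 shows that such a path cannot be evaluated in polynomial time, even with only eight balls, unless $\mathrm P=\mathrm{PSPACE}$. The same holds for (C), as shown at the end of Section C.1.

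Support recovery analyses of the Lasso rest on the optimality conditions (1), which certify its support at a given $\lambda$. By Theorem 1, RepLasso has no complete system of polynomially checkable certificates for its support, unless $\mathrm{NP}=\mathrm{PSPACE}$.

## 6 Conclusion

One nonconvex pair makes RepLasso PSPACE-hard, and three do the same for exact continuous tracking. Both counts are optimal unless complexity classes collapse. In each case the underlying optimization problem is solvable in polynomial time.

Three questions remain. First, our instances are exact worst-case constructions with exponentially small coefficients in their solutions, and those of Theorem 2 have tied global minima. We make no claim about typical or perturbed data. Second, Theorem 1 uses either an exponentially small $\theta$ or two exponentially long columns. It does not cover fixed $\theta$ together with B1–2, as Theorem 2 does. Third, methods that are allowed to jump, or that freeze each weight after one update, escape our reductions. They are the natural candidates for stronger guarantees.

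# Supplementary Material

## A Proofs of Section 3

### A.1 Proof of Proposition 1

First take $t\in[2,4]$ and allow arbitrary dyadic coefficients. The constant $1=u_1-2u_2$ and the clock $\xi=2^du_2$ are linear forms in the inputs.

Starting from $r=\xi$, apply $r\leftarrow|r-2^i|$ for $i=d-1,\dots,1$. This preserves the distance to $2\mathbb Z$ and ends in $[0,2]$, where that distance is $1-|r-1|$. We can therefore compute

$$h=\min\big\{1,\ (2\operatorname{dist}(\xi,2\mathbb Z)-\tfrac12)_+\big\}.$$

By the definition of the trace,

$$f=h\,P_{2\lfloor\xi/2\rfloor+1}+(1-h)\,P_{2\lfloor(\xi+1)/2\rfloor},\tag{6}$$

where a term with coefficient zero is omitted. Whenever a coefficient is nonzero, the argument of the corresponding floor has fractional part in $(\frac18,\frac78)$.

Let $\chi(v)=(8v+1)_+-(8v)_+$. Given $r\in[0,2^d)$, compute $c_i=\chi(r-2^i)$ and set $r\leftarrow r-2^ic_i$, for $i=d-1,\dots,0$. The $c_i$ always lie in $[0,1]$. If the initial $r$ has fractional part at most $7/8$, they are the bits of its floor.

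Apply this to $\xi/2$ and $(\xi+1)/2$, and feed the resulting indices to two copies of the Boolean circuit. Implement NOT by $1-v$ and AND by $(v+v'-1)_+$. Both preserve $[0,1]$.

Replace each output bit $v$ of the first copy by $(v+h-1)_+$. If $h>0$, then $v$ is the correct bit and this equals $hv$. If $h=0$, it equals zero. Treat the second copy likewise with $1-h$. Summing with binary place values gives (6).

The network is positively homogeneous in $(u_1,u_2)$. For $t\le2$, these inputs are $(t-1)_+$ times their values at $t=2$. So the output is $f(t)$ there too, and all gate wires vanish for $t\le1$.

A signed value is carried as $z^+-z^-$. Repeated doubling, halving and addition reduce every form to at most four terms with coefficients in $\{\pm\frac12,\pm1,\pm2\}$. Insert copy gates so that each wire has at most two readers, each gate reads only the preceding layer, and the outputs lie in a final layer $D$. The size remains polynomial.

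Finally, multiply all coefficients by $\eta$. This scales layer $j$ by $\eta^j$. Since $u_1,u_2\le3$, wires in that layer are at most $3(8\eta)^j\le1$. ∎

### A.2 Proof of Proposition 2

Let $U$ be the Sylvester–Hadamard matrix of order $N$, so $U^\top U=NI$ and $U\mathbf 1=Ne_1$. The first rows of $X$ are $R$ copies of $[\,U\ \ e_1\mu^\top]$, each with response $2Ne_1$. For $\beta=(\beta_b,\beta_z)$, their squared residual is

$$M\big\|(2-\mu^\top\beta_z/N)\mathbf 1-\beta_b\big\|_2^2.$$

The remaining rows are $[\,0\ \ Z\,]$. For $i<j$, the matrix $Z$ has $M|Q_{ij}|$ rows equal to $e_i+\operatorname{sgn}(Q_{ij})e_j$. For each $i$, it has $M(Q_{ii}-\sum_{j\ne i}|Q_{ij}|)\ge M/2$ rows equal to $e_i$. One of the latter has response $Mq_i$, and all other responses in this block are zero.

Then $Z^\top Z=MQ$, and $Z^\top$ maps this block's response to $Mq$. This proves (4). B1 holds because $n\ge M$.

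Finally,

$$\|X\beta\|_2^2/M=\|\beta_b+\mathbf 1\mu^\top\beta_z/N\|_2^2+\beta_z^\top Q\beta_z.$$

Both $\mathbf 1\mu^\top/N$ and $Q-I$ have operator norm at most $\delta$. Hence the spectrum of $X^\top X/M$ lies in $[(1-\delta)^3,(1+\delta)^3]$. ∎

### A.3 Proof of Proposition 3

We recall the argument of [2, 4]. Pad $\varphi$ so that its prefix is $\exists\forall\cdots\exists\forall$. Its value is then that of a complete binary NAND tree with efficiently computable leaves.

For a node of height $j$ and a 5-cycle $\sigma$, we define a word of length $4^j$ whose product is $\sigma$ if the node is true and the identity otherwise. A leaf needs one letter. At an inner node, write $\sigma^{-1}=\sigma_1\sigma_2\sigma_1^{-1}\sigma_2^{-1}$ with $\sigma_1,\sigma_2$ both 5-cycles. This is possible because the commutator of $(12345)$ and $(13542)$ is a 5-cycle, and all 5-cycles are conjugate.

Concatenate the words for (left child, $\sigma_1$), (right child, $\sigma_2$), (left child, $\sigma_1^{-1}$) and (right child, $\sigma_2^{-1}$). The product is $\sigma^{-1}$ if both children are true, and the identity otherwise. Multiply the last letter on the right by $\sigma$. Any one letter is found by descending the tree along the base-four digits of its position. ∎

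## B Proofs of Section 4

### B.1 Proof of Proposition 4

The restricted solution satisfies (1) exactly when $x^\circ$ lies in the box. Uniqueness gives the first claim.

Strictly inside the box, neither member is active. Outside it, some member is nonzero. A member added there has coefficient zero, so its partner is nonzero and hence active. In neither case does a weight change.

Now consider a crossing with $|x_1^\circ|=s_1$ and $|x_2^\circ|<s_2$. At this point the true correlations equal $x^\circ$. By continuity, variable $2$ is inactive nearby, so variable $1$ is nonzero precisely on the outer side. An outward crossing thus adds variable $1$ and raises $s_2$, after which the curve is still outside the box. An inward crossing deletes variable $1$. The other sides are symmetric. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 2

Membership in PSPACE is shown in Section C.2. For hardness, take $\delta\le\min(1,\theta)/268$ and small enough for B2.

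**Construction.** Use Proposition 1 to produce forty control wires:

- $V$ and $H_1,H_2,H_3$;
- $T_{ec}$, for each of the twelve edges $e$ of $\{0,1\}^3$ and each $c\in\{0,1,*\}$.

Adjoin three pairs $(a_{i0},a_{i1})$. Write $e\parallel i$ if $e$ runs in direction $i$. If the two fixed coordinates of $e$ are $v_j$ and $v_l$, put $\bar a_e=a_{jv_j}+a_{lv_l}$.

For each $e$ and $c$, add to (3) a gate with form $\eta(\bar a_e-T_{ec})$, and call its positive wire $g_{ec}$. For $c\in\{0,1\}$, define

$$h_i=\eta\Big(H_i-\sum_{e\parallel i}g_{e*}\Big),\qquad r_{ic}=\eta\Big(cV+\sum_{e\parallel i}g_{ec}\Big).$$

For each $i$, also add to (3) the term

$$\tfrac12(a_{i0}+a_{i1}-h_i)^2-a_{i0}a_{i1}+a_{i0}r_{i0}+a_{i1}r_{i1}.$$

The rows of $Q-I$ still have $\ell_1$ norm $O(\eta)$. Apply Proposition 2 with $\mu=1$ on every non-input coordinate.

Call $z$ *consistent* at time $t$ if all input and gate wires have their defining values and

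$$a_{ic}\ge0,\qquad a_{i0}+a_{i1}=h_i,\qquad a_{i0}a_{i1}=0,\qquad a_{ic}r_{ic}=0.$$

Thus $h_i$ sets the level of pair $i$, and $r_{ic}>0$ blocks its member $c$. We complete a consistent $z$ with the vector $b$ used in (5).

**Consistent states are global minima.** For $t\le1$ we use only the state whose non-input coordinates vanish. It is the Lasso solution by (5). It also minimizes (P), because $\Omega\ge\|\cdot\|_1$ with equality at this state.

Let $t\ge1$. For real $c$, we have $\frac12(c-b_j)^2+|b_j|\ge c-\frac12$, with equality if $b_j=c-1\ge0$. Up to a constant, (4) is therefore at least

$$G(z)=E_t(z)+\Omega(z)-\mu^\top z.$$

Our choice of $b$ gives equality whenever $\mu^\top z\le N$.

Let $z=(u,z')$ minimize $G$. We have $Q\succeq I/2$ and $\Omega(z)\ge\mu^\top z$. From $G(z)\le G(0)$ we get $\|z\|_2\le4t\|q\|_2\le67$. From $G(u,z')\le G(u,0)$ we then get $\frac14\|z'\|_2^2\le67\delta\|z'\|_2$. Hence $\|z'\|_2\le\min(1,\theta)$.

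At this minimizer, split $G$ into the input terms $\sum_i(\frac12u_i^2-tq_iu_i+|u_i|)$ and three further parts.

1. The squares, which are nonnegative.
2. The terms $\theta\min(|a_{i0}|,|a_{i1}|)-a_{i0}a_{i1}$, which are nonnegative because $|a_{ic}|\le\theta$.
3. The products $z_g^+z_g^-$ and $a_{ic}r_{ic}$, together with $\|z'\|_1-\mathbf 1^\top z'=2\sum_j(-z'_j)_+$.

The third part is also nonnegative. Indeed, $z'_jz'_l\ge-(-z'_j)_+-(-z'_l)_+$, and the products containing any one coordinate have positive coefficients summing to at most $1+5\eta\le2$.

Thus $\min G$ is at least the minimum of the input terms. A consistent state attains that value, since its inputs minimize those terms and the three other parts vanish. It therefore minimizes $G$. In particular $\|z'\|_2\le1$, so $\mu^\top z\le m\le N$, and the state is a global minimum of (4).

**Storing and moving a vertex.** Put $\alpha=\eta^{D-1}$. Every control value below is $\eta^D$ times a nonnegative integer that does not depend on $D$. We describe the controls together with a continuous, piecewise linear path of consistent states.

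Start with all controls and pairs at zero. Raise every $T_{ec}$ to $2\alpha$, and raise $V$ to $\alpha$. Next raise every $H_i$ to $\alpha/\eta$, letting $a_{i0}=h_i$ grow to $\alpha$. Then lower $V$ to zero. With the controls at these resting values, we say that vertex $v$ is *stored* if $a_{iv_i}=\alpha$ for all $i$. We have now stored $000$.

Given an edge $e\parallel i$ and $c\in\{0,1\}$, a *move* consists of six legs:

1. Lower $H_i$ to $\eta\alpha$.
2. Lower $T_{e*}$ to $\alpha$.
3. Lower $T_{ec}$ to $\alpha$.
4. Restore $T_{e*}$.
5. Restore $T_{ec}$.
6. Restore $H_i$.

Only pair $i$ changes, and its level never exceeds $\alpha$. So the positive wire of any gate with threshold $2\alpha$ stays zero. There are two cases.

- If the stored vertex is not on $e$, then $\bar a_e\le\alpha$ and all wires $g$ stay zero. Pair $i$ shrinks to level $\eta^2\alpha$ and grows back, and the vertex is unchanged.
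- If it is on $e$, then $\bar a_e=2\alpha$. Leg 2 raises $g_{e*}$ to $\eta\alpha$ and empties the pair. Leg 3 makes $r_{ic}$ positive. In leg 4 we fill $a_{i,1-c}$.

The move thus sends both ends of $e$ to the end with $i$th coordinate $1-c$, and fixes every other vertex. Whenever a member of an empty pair starts to fill, its partner is already blocked.

**Running the program.** Put pebbles on $000,011,101,110,111$. A move can slide any pebble to an adjacent unoccupied vertex without affecting the others. On a face with an unoccupied vertex, such slides permute that face's pebbles cyclically.

The three faces through $000$ give the transpositions of $000$ with $011$, $101$ and $110$. The face $v_1=1$ gives a 3-cycle involving $111$. Together these generate $S_5$. Every permutation is therefore realized in a bounded number of legs, which we pad to a common number.

Apply Proposition 3 with a 5-cycle that sends $000$ to $111$. The resulting control list is succinct. The consistent states define a branch $\beta^*$ of global minima down to $\lambda_0=M/4$. At its end, $a_{11}\ne0$ exactly when $\varphi$ is true.

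**Uniqueness.** Let $\beta$ be any branch, parametrized by $t$. It agrees with $\beta^*$ for small $t$. By continuity there is a largest $t_0$ such that they agree on $(0,t_0]$. Suppose $t_0<4$, and take $t$ slightly larger. Each pair falls into one of three cases.

- It is nonzero at $t_0$. Then the same member has strictly larger magnitude in both $\beta(t)$ and $\beta^*(t)$.
- It is zero in $\beta^*(t)$. Then both weightings of the pair fit $\beta^*(t)$.
- It starts to fill at $t_0$. By (5), the blocked member has correlation $1-r_{ic}\in(0,1)$ at $t_0$. By continuity and (1), that member is zero in $\beta(t)$, as it is in $\beta^*(t)$.

Hence some $s\in\mathcal S$ fits both points. By (2), both equal $\beta_s(M/t)$. This contradicts the choice of $t_0$. ∎

**The constrained form.** Consider a local minimum of (C) other than the least squares solution. It lies on the boundary and minimizes the loss over each weighted ball that fits it. The multiplier is $\lambda=\beta^\top X^\top(y-X\beta)/\tau>0$ for all these balls, so by (2) it is a local minimum of $\Phi_\lambda$.

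Along a continuous path in $\tau$, this multiplier is a continuous selection from finitely many strictly decreasing piecewise linear functions. It is therefore strictly decreasing. In our instance all balls have the same solution for small $\tau$, supported on $u_0$. So any continuous path of local minima of (C) from $\tau=0$ follows $\beta^*$. Conversely, each point of $\beta^*$ is a global minimum of (C) at its own radius.

By the symmetry of the cube, the final radius $\Omega(\beta^*(\lambda_0))$ does not depend on the stored vertex. The reduction can therefore compute it, and the hardness carries over to (C).

### C.2 Proof of Theorem 3

We use the following theorem of Hertrampf et al. [12]. Let $\mathcal L$ be a regular language whose syntactic monoid contains only solvable groups. Suppose each input determines a word of exponential length, whose length and $j$th letter are computable in polynomial time. Then deciding whether that word lies in $\mathcal L$ is in MOD-PH.

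**Discretizing the path.** For now, let $k$ be any fixed number. We may assume $\lambda_0<\lambda_{\max}=\|X^\top y\|_\infty$. For $s,s'\in\mathcal S$, consider the statements

$$\beta_s(\lambda)=\beta_{s'}(\lambda),\qquad\qquad\beta_s(\lambda)\text{ is a local minimum of }\Phi_\lambda.\tag{7}$$

By (2) and [13], both are decidable in polynomial time at rational $\lambda$.

By (1) and Cramer's rule, the affine pieces and knots of each $\beta_s$ have polynomial bit length. A statement in (7) can change its truth value only at a knot, or at an isolated root of $\beta_{s,i}-\beta_{s',i}$ or $\beta_{s,i}\pm\beta_{s,j}$. So there is a computable, polynomially bounded $J$ such that all changes occur at rationals with denominator at most $2^J$.

Divide $[\lambda_0,\lambda_{\max}]$ into $2^d$ equal closed intervals of length less than $2^{-2J}$, with $d$ polynomially bounded. Each contains at most one such rational, which continued fractions find in polynomial time. On either side of it the statements (7) are constant. There the local minima form disjoint continuous curves, each equal to some $\beta_s$, and a branch must follow one of them.

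For the $i$th interval $[\lambda',\lambda'']$ from the top, define a Boolean matrix $\Gamma_i$. Its $(s,s')$ entry is $1$ if a continuous path of local minima over the interval joins $\beta_s(\lambda'')$ to $\beta_{s'}(\lambda')$. This matrix is computable in polynomial time: evaluate (7) at the endpoints, at the exceptional rational if there is one, and at the midpoints between these.

Let $\Delta$ be the diagonal Boolean matrix marking those $s$ with $\beta_{s,j}(\lambda_0)\ne0$. Since every $\beta_s(\lambda_{\max})$ is zero, the answer to the branch problem is yes exactly when

$$\Gamma_1\Gamma_2\cdots\Gamma_{2^d}\,\Delta\ne0.$$

This Boolean product can be evaluated in polynomial space. Hence the problem is in PSPACE for every fixed $k$.

**Solvability.** For $k\le2$, the matrices have order at most four. Words with nonzero product form a regular language recognized by the monoid of these matrices. It suffices to show that every group in this monoid is solvable, since that property passes to the syntactic monoid.

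Let such a group have identity $I_0$. Let $\mathcal V$ be the set of Boolean sums of rows of $I_0$. The group acts on $\mathcal V$ by right multiplication, through bijections that preserve Boolean sums. The action is faithful, since $\Gamma=I_0\Gamma$ is determined by the images of the rows of $I_0$.

Each such bijection permutes the nonzero elements of $\mathcal V$ that are not sums of smaller elements. These elements generate $\mathcal V$ and are rows of $I_0$, so there are at most four of them. The group therefore embeds in $S_4$ and is solvable. ∎
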